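# Three-Dimensional Nonholonomic Source Seeking with a Single Torque: Semi-Global and Global Output Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rigid body that moves in three dimensions at constant forward speed. It is subject to a constant moment, such as that of a fixed fin, and is steered by one torque about a body-fixed axis. It must find the minimum of an unknown field from one noise-free scalar measurement, without position, attitude, or velocity information. The field is $C^2$ and radially unbounded, has one critical point, and satisfies a gradient growth bound. It need not be symmetric or convex. Two feedback laws are given, both under a nondegeneracy condition on the vehicle's steady circular turn. The first is smooth and has one state. For isotropic inertia and damping, a small enough integral gain, and a sensor on the turning axis, it yields semi-global practical stability. The second respects the torque limits and uses no other vehicle data. It applies to the full Euler dynamics if every admissible constant torque gives a globally stable rotation and exactly one, interior to the limits, gives zero roll rate. From every initial state, the closest distance between sensor and source in each revolution tends to zero, and a sensor on the turning axis converges to the source. For isotropic vehicles we also characterize the torque axes for which such convergence is possible, and prove a sharp bound on the error caused by an off-axis sensor.

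## 1. Introduction

A source-seeking vehicle has to locate the extremum of a spatial signal from the values measured along its own path. Extremum seeking [2] is the standard tool. The task is hardest for vehicles that cannot stop, have few actuators, and do not know their position. This paper asks whether such a vehicle can find a source in three dimensions with one torque and one scalar sensor.

For planar kinematic models, one may tune the forward velocity [3] or the angular velocity [4]. When the forward velocity is an input, exact convergence is available for quadratic fields [5], and semi-global practical convergence for nonradial fields [6]. Most kinematic designs in three dimensions assign at least two velocities [7–10]. An exception is the second scheme of Cochran, Siranosian, Ghods, and Krstić [7], which holds the forward and pitch velocities constant and assigns only the roll rate. That scheme is the kinematic precursor of our setting. Its analysis is local, and the vehicle ends on an attractor around the source.

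For torque inputs, Suttner and Krstić used symmetric-product averaging [11] to obtain practical stability with one torque in the plane [12], and with pitch and yaw torques in three dimensions [13]. We know of no convergence result in three dimensions with one torque.

Our starting point is the work of Wang [1]. There, a planar vehicle carries a lateral sensor, and a bias torque is tuned until the vehicle turns about the sensor. The sensor can then rest at the source while the vehicle keeps moving. For radially symmetric fields, [1] proves local practical stability with the scalar measurement alone, and semi-global practical stability when velocities are also measured. We take the sensor placement and the bias tuning from [1]. In three dimensions a wrong bias has a different effect: it produces an unbounded helix instead of a circle. Both of our designs exploit this fact. A controller that keeps the signal bounded while its bias settles has necessarily found the correct bias.

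We prove three results. The first two concern radially unbounded $C^2$ fields with one critical point and a gradient growth bound.

1. A smooth output feedback gives semi-global practical stability for nondegenerate isotropic vehicles with the sensor on the turning axis, if its integral gain is below an explicit bound (Theorem 1).
2. A bounded output feedback gives global, exact convergence for the full Euler dynamics, if the rotation is open-loop stable and the steady turn is unique and nondegenerate (Theorem 2). A sensor on the turning axis converges to the source. A sensor at distance $\ell$ from the axis ends on a circle of radius $\ell$ that passes asymptotically through the source. For radial fields, a variant centers that circle at the source.
3. An isotropic vehicle admits a sensor position for global exact seeking with bounded torque if and only if the torque axis has a roll component and the constant moment has a component transverse to that axis. In that case no controller achieves an asymptotic error below $\ell$ (Theorem 3).

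Several ingredients have precedents. Integral action in extremum seeking is developed in [14]. Polling with a sufficient-decrease test comes from direct search [15], and direct search was applied to source seeking in [16]. A parameter sweep driven by an observed error goes back to universal stabilization [17], and our proof that the sweep stops is a nonuniform small-gain argument in the sense of [18].

Section 2 fixes the stability notion and Section 3 states the problem. Section 4 contains the two designs and the converse results. Section 5 verifies the hypotheses for non-isotropic vehicles, and Section 6 concludes.

## 2. Practical Stability

Let $\mathcal M$ be a closed submanifold of a Euclidean space. Let $f(\vartheta,\chi)$ be a $C^1$ vector field on $\mathcal M$ that is $2\pi$-periodic in $\vartheta$, with mean $\bar f(\chi)$. Consider
$$\dot\chi=f(t/\varepsilon,\chi).\tag{1}$$
The distance from $\chi$ to a compact set $\mathcal A\subset\mathcal M$ is written $|\chi|_{\mathcal A}$.

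**Definition 1.** The set $\mathcal A$ is *semi-globally practically uniformly asymptotically stable* for (1) if there is $\beta\in\mathcal{KL}$ with the following property. For all $r,\eta>0$ there is $\varepsilon_0>0$ such that $0<\varepsilon\le\varepsilon_0$ and $|\chi(t_0)|_{\mathcal A}\le r$ imply
$$|\chi(t)|_{\mathcal A}\le\beta(|\chi(t_0)|_{\mathcal A},t-t_0)+\eta,\qquad t\ge t_0 .$$

The next lemma is the standard argument of [19], written for compact sets.

**Lemma 1.** *If $\mathcal A$ is globally asymptotically stable for $\dot\chi=\bar f(\chi)$, then it is semi-globally practically uniformly asymptotically stable for (1).*

*Proof.* Let $\beta$ be a $\mathcal{KL}$ bound for the averaged system. Choose $0<\delta\le\min\{r,\eta\}$ with $\beta(\delta,0)\le\eta/2$, and $T_1$ with $\beta(r,T_1)\le\delta/2$. By first-order averaging [20], for small $\varepsilon$, solutions of the two systems that start at the same point of $\{|\chi|_{\mathcal A}\le r\}$ stay $\delta/2$-close for a time $T_1$, uniformly in the starting time. This gives the claimed bound on $[t_0,t_0+T_1]$. By induction, $|\chi(t_0+iT_1)|_{\mathcal A}\le\delta$ for all $i\ge1$, so $|\chi(t)|_{\mathcal A}\le\eta$ for $t\ge t_0+T_1$. ∎

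## 3. Problem Statement

Let $q\in\mathbb R^3$ be the position, $R\in SO(3)$ the attitude, and $\omega\in\mathbb R^3$ the body angular velocity. With $\hat\omega z=\omega\times z$ and forward direction $e_1$, the model is
$$\dot q=vRe_1,\qquad \dot R=R\hat\omega,\tag{2}$$
$$J\dot\omega=J\omega\times\omega-D\omega+\tau_0+\tau b.\tag{3}$$
Here $v>0$ is constant, $J$ and $D$ are symmetric positive definite, $\tau_0\in\mathbb R^3$ is a constant moment, and $b$ is a unit vector. The only input is the scalar $\tau$.

A sensor is fixed at the body point $s$. Its position is $p=q+Rs$, and the only measurement is $\Phi(p)$.

**Assumption 1.** The field $\Phi\in C^2(\mathbb R^3)$ has exactly one critical point $p^\star$, and $\Phi(p)\to\infty$ as $|p|\to\infty$. For some unknown $L>0$, $|\nabla\Phi|\le L\sqrt{1+\Phi^2}$.

The growth bound holds, for instance, if the gradient or the Hessian is bounded. Both controllers use
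$$y=\Psi(p),\qquad \Psi:=\operatorname{arsinh}\Phi .$$
The function $\Psi$ is radially unbounded, has the single critical point $p^\star$, and satisfies $|\nabla\Psi|\le L$.

Since $\dot R\omega=0$, every solution of (2) satisfies
$$\frac{d}{dt}(q\cdot R\omega)=v\,e_1\cdot\omega+q\cdot R\dot\omega .\tag{4}$$
Thus a steady rotation gives a bounded path only if the roll rate $e_1\cdot\omega$ vanishes. Let $\mathcal I=[\mu_{\min},\mu_{\max}]$ be the available torque range.

**Assumption 2.** For each constant $\tau=\mu\in\mathcal I$, equation (3) has a globally asymptotically stable equilibrium $\omega_\mu$. The roll rate $e_1\cdot\omega_\mu$ vanishes at exactly one $\mu^\star\in\mathcal I$, which is interior to $\mathcal I$. Moreover, $\omega^\star:=\omega_{\mu^\star}\ne0$, and the Jacobian $A=\partial\dot\omega/\partial\omega$ at $\omega^\star$ is Hurwitz.

Write $\nu=|\omega^\star|$, $n=\omega^\star/\nu$, $T=2\pi/\nu$, and $Q_t=e^{t\hat\omega^\star}$. When $\omega=\omega^\star$, the vehicle turns with period $T$ about the body-fixed *turning axis*
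$$\mathcal L:=\{z\in\mathbb R^3: ve_1+\omega^\star\times z=0\},$$
a line parallel to $n$. Let $c$ be the point of $\mathcal L$ nearest to $s$, and let $\ell:=|s-c|$. In the steady turn, the sensor describes a circle of radius $\ell$ about $P:=q+Rc$. In general,
$$\dot P=R\big((\omega-\omega^\star)\times c\big).\tag{5}$$
The lateral sensor of [1] corresponds to $\ell=0$.

With $B:=J^{-1}b$, the first-order displacement of $P$ caused by a torque impulse is
$$\zeta:=\int_0^\infty Q_t\big((e^{tA}B)\times c\big)\,dt .\tag{6}$$
Call a vector $z$ *oblique* if $n\cdot z\ne0$ and $n\times z\ne0$. Equivalently, the vectors $Q_tz$ span $\mathbb R^3$.

**Assumption 3.** The vector $\zeta$ is oblique.

The vehicle is *isotropic* if $J=J_0I$ and $D=dI$. We then write $\gamma:=d/J_0$, and the assumptions take an explicit form.

**Lemma 2.** *Suppose that the vehicle is isotropic, that*
$$b\cdot e_1\ne0,\qquad \tau_0\times b\ne0,\tag{7}$$
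*and that $\mu^\star=-(\tau_0\cdot e_1)/(b\cdot e_1)$ is interior to $\mathcal I$. Then Assumption 2 holds. If also*
$$(b\cdot\omega^\star,\ s\cdot\omega^\star)\ne(0,0),\tag{8}$$
*then $b\times c$ is oblique and Assumption 3 holds.*

*Proof.* Equation (3) is linear, with $A=-\gamma I$ and $\omega_\mu=(\tau_0+\mu b)/d\ne0$. This gives Assumption 2. From $c\times\omega^\star=ve_1$ we obtain $c\ne0$, $c\cdot e_1=0$, and $\omega^\star\cdot(b\times c)=v\,b\cdot e_1\ne0$. Since $c\cdot\omega^\star=s\cdot\omega^\star$,
$$\omega^\star\times(b\times c)=(s\cdot\omega^\star)\,b-(b\cdot\omega^\star)\,c .$$
The vectors $b$ and $c$ are independent, so this is nonzero by (8). Finally, $\zeta=J_0^{-1}(\gamma I-\hat\omega^\star)^{-1}(b\times c)$, and the invertible matrix in this formula preserves both $\mathbb Rn$ and $n^\perp$. ∎

The objective is to bring the vehicle into its steady turn at the source, using only $y$.

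## 4. Control Designs and Main Results

The first design is a smooth dither feedback with unconstrained torque. The second is piecewise constant and keeps $\tau$ in $\mathcal I$. The last subsection gives limits that apply to all controllers.

### 4.1. Semi-Global Output-Feedback Design

In this subsection the vehicle is isotropic, (7) and (8) hold, and $s\in\mathcal L$. Hence $c=s$ and $P=p$. Consider
$$\tau=\mu+\frac a\varepsilon\cos\Big(\frac t\varepsilon\Big)e^{y/2},\qquad \dot\mu=\kappa(\tau-\mu),\tag{9}$$
with $a>0$ and $0<\kappa<\gamma$. The bias $\mu$ is a low-pass filtered copy of the commanded torque.

#### 4.1.1. Fast Averaging

Let $H:=e^{\Psi/2}$ and $W:=\sin(t/\varepsilon)$. As in [1, 11], we remove the large term by a change of variables, which here also acts on the bias:
$$\tilde\omega=\omega-\frac a{J_0}WH(p)\,b,\qquad \tilde\mu=\mu-\kappa aWH(p).\tag{10}$$
With $\Gamma:=aW\,\nabla H(p)\cdot\dot p$, the closed loop becomes
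$$\dot p=R\big((\omega-\omega^\star)\times s\big),\qquad \dot R=R\hat\omega,$$
$$J_0\dot{\tilde\omega}=-d(\omega-\omega^\star)+(\mu-\mu^\star-\Gamma)b,\qquad \dot{\tilde\mu}=-\kappa\Gamma,$$
where $\omega$ and $\mu$ are expressed through (10). This system has the form (1) in the state $(p,R,\tilde\omega,\tilde\mu)$. Since $W$ has mean $0$ and $W^2$ has mean $1/2$, the mean of $\Gamma$ is
$$g:=\nabla U(p)\cdot R(b\times s),\qquad U:=\frac{a^2}{4J_0}e^{\Psi}.$$
Dropping the tildes, the averaged system is
$$\begin{aligned}\dot p&=R\big((\omega-\omega^\star)\times s\big),&\dot R&=R\hat\omega,\\ J_0\dot\omega&=-d(\omega-\omega^\star)+(\mu-\mu^\star-g)b,\qquad&\dot\mu&=-\kappa g.\end{aligned}\tag{11}$$

#### 4.1.2. Stability Analysis

Let $\mathcal A:=\{p^\star\}\times SO(3)\times\{\omega^\star\}\times\{\mu^\star\}$.

**Proposition 1.** *Under Assumption 1 and the hypotheses of this subsection, $\mathcal A$ is globally asymptotically stable for (11).*

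*Proof.* Put $r_1=(\mu-\mu^\star)/d$, and write $\omega-\omega^\star=(r_1+r_2)b+w$ with $w\perp b$. Then
$$\dot r_1=-\kappa_1g,\qquad \dot r_2=-\gamma r_2-\kappa_2g,\qquad \dot w=-\gamma w,$$
where $\kappa_1=\kappa/d>0$ and $\kappa_2=(\gamma-\kappa)/d>0$. Define
$$V:=U(p)+\frac{r_1^2}{2\kappa_1}+\frac{r_2^2}{2\kappa_2},\qquad \mathcal V:=V\exp\big(L|s||w|/\gamma\big).$$
We have $\dot U=(r_1+r_2)g+\nabla U\cdot R(w\times s)$ and $|\nabla U|\le LU\le LV$. Therefore
$$\dot V\le-\frac{\gamma}{\kappa_2}r_2^2+L|s||w|V,\qquad \dot{\mathcal V}\le-\frac{\gamma}{\kappa_2}r_2^2 .$$
Since $s\ne0$ and $U\ge U(p^\star)>0$, the function $\mathcal V$ is proper and attains its minimum exactly on $\mathcal A$. Thus $\mathcal A$ is stable and all solutions are bounded.

Consider a solution contained in the limit set of any solution. It is bounded, $w\equiv0$, and $\mathcal V$ is constant along it. Hence $r_2\equiv0$, then $g\equiv0$, and so $r_1$ and $\omega=\omega^\star+r_1b$ are constant. By (4), boundedness forces
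$$0=e_1\cdot\omega=r_1\,b\cdot e_1,$$
so $r_1=0$. Consequently $p$ is constant and $R(t)=R(0)Q_t$. The identity $g\equiv0$ now reads
$$\nabla U(p)\cdot R(0)Q_t(b\times s)=0\quad\text{for all }t.$$
By Lemma 2, $b\times s$ is oblique. Hence $\nabla U(p)=0$ and $p=p^\star$. Every limit set therefore lies in $\mathcal A$. ∎

Proposition 1 and Lemma 1 give the first main result.

**Theorem 1.** *Suppose that Assumption 1 holds, that the vehicle is isotropic and satisfies (7) and (8), and that $s\in\mathcal L$. Let $a>0$ and $0<\kappa<d/J_0$. Then $\mathcal A$ is semi-globally practically uniformly asymptotically stable for (2), (3), (9) in the variables (10).*

**Remark 1.** The semi-global design of [1] measures velocities to tune the bias. Here (4) makes that unnecessary. The argument is specific to three dimensions. For a planar vehicle in a radial field, a wrong bias is compatible with a circle centered at the source, along which $g\equiv0$.

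### 4.2. Global Bounded-Torque Design

We now allow general $J$, $D$, and $s$, subject to Assumptions 1–3. The controller knows only $\mathcal I$.

It runs through *epochs* $m=1,2,\dots$. Each epoch starts with $\mu=\mu_{\min}$ and is divided into *stages* $j=1,2,\dots$. Stage $j$ consists of *slots* of length $h_j$, and
$$\tau=\operatorname{sat}_{\mathcal I}(\mu+a_ju),\qquad h_j:=m+\sqrt j,\qquad a_j:=j^{-2},\tag{12}$$
where $u\in\{-1,0,1\}$ is constant on each slot. The *reading* of a time interval is the minimum of $y$ over it in the *min-version* of the controller, and the maximum in the *max-version*.

**Probing.** For $k\in\{0,1,2\}$ and $\sigma=\pm1$, the *pulse* $(k,\sigma)$ consists of six slots, numbered $0,\dots,5$. It has $u=\sigma$ in slot $k$ and $u=0$ in the others.

A *poll* goes through the six pairs $(k,\sigma)$. For each pair, it applies the pulse $(k,\sigma)$, stores the reading of that pulse's last slot, and then applies $(k,-\sigma)$. It ends by repeating a pulse with the smallest stored reading, for a total of 78 slots. The poll *succeeds* if the reading of its last slot is at least $j^{-3}$ below the reading of the slot that precedes the poll.

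Stage $j$ begins with a *rest* of $j^3$ slots with $u=0$. Polls follow, and the first failed poll ends the stage.

**Bias tuning.** Each slot is cut into $\lfloor h_j/m\rfloor$ equal *windows*, whose lengths lie in $[m,2m]$. Number the windows of the epoch consecutively, and let $\mu_i$ and $Y_i$ be the bias and the reading on window $i$. Set $\mu_1=\mu_2=\mu_{\min}$ and
$$\mu_{i+1}=\mu_i+\max\big\{0,\ m^{-3}(Y_i-Y_{i-1})-\delta_i\big\},\qquad i\ge2.\tag{13}$$
The tolerance is $\delta_i=j^{-5}$ during the rest of stage $j$, and $\delta_i=a_j$ during its polls. If $\mu_{i+1}>\mu_{\max}$, the epoch is abandoned and the next one starts.

Every window lasts at least one time unit, so the closed loop is well defined. We fix one solution and write $x:=\omega-\omega^\star$. Constants may depend on this solution.

#### 4.2.1. Convergence of the Bias

**Lemma 3.** *The function $\omega$ is bounded, and there are $C,\lambda>0$ such that, for all $t\ge t_0\ge0$,*
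$$|x(t)|\le Ce^{-\lambda(t-t_0)}|x(t_0)|+C\int_{t_0}^te^{-\lambda(t-t')}|\tau(t')-\mu^\star|\,dt'.\tag{14}$$

*Proof.* The derivative of $\frac12\omega\cdot J\omega$ is $-\omega\cdot D\omega+\omega\cdot(\tau_0+\tau b)$. Hence a large energy ellipsoid $\mathcal B$ containing $\omega(0)$ is forward invariant for all torques in $\mathcal I$.

By Assumption 2, there is $T_1>0$ such that the time-$T_1$ flow with $\tau=\mu^\star$ at least halves $|x|$ on $\mathcal B$. Gronwall's inequality then gives
$$|x(t_0+T_1)|\le\tfrac12|x(t_0)|+C\int_{t_0}^{t_0+T_1}|\tau-\mu^\star|\,dt .$$
On shorter intervals the same bound holds with $C$ in place of $\frac12$. Iteration yields (14). ∎

**Proposition 2.** *Only finitely many epochs occur.*

*Proof.* We show that an epoch with large $m$ is never abandoned. Assume $m\ge T$ and $e^{-\lambda m}\le1/4$. In this proof, constants do not depend on $m$, $i$, or $j$.

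Let $\Delta_i:=\mu^\star-\mu_i$, so that $\Delta_1=\Delta_2=\mu^\star-\mu_{\min}>0$. We prove $\Delta_{i+1}\ge\Delta_i/2$ by induction. If this holds for all indices below $i\ge2$, then $0<\Delta_k\le2^{i-k}\Delta_i$ for $k\le i$.

Apply (14) from the start of the epoch to a time in window $i-1$ or $i$. Let $j$ be the stage of window $i$. Saturation does not increase $|\tau-\mu^\star|$, so there are three contributions.

- The initial state contributes at most $C4^{2-i}$. This is at most $C\Delta_i$ after enlarging $C$, because $\Delta_i\ge2^{1-i}\Delta_1$.
- The bias contributes at most $C\sum_{k\le i}4^{-\max\{0,i-k-2\}}2^{i-k}\Delta_i\le C\Delta_i$.
- Pulses of stage $j$ contribute at most $Ca_j$, and they have occurred only if $\delta_i=a_j$. In earlier stages, the last nonzero value of $u$ precedes window $i-1$ by at least $2h_{j-1}\ge\sqrt j$. These stages contribute at most $Ce^{-\lambda\sqrt j}\le Cj^{-5}\le C\delta_i$.

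Thus $|x|\le C(\Delta_i+\delta_i)$ on both windows.

Compare the motion on these two windows with the steady turn that starts from the same position and attitude. The duration is at most $4m$. The attitudes therefore differ by at most $Cm\sup|x|$, and the sensor positions by at most $Cm^2\sup|x|$. Along the steady turn the two readings are equal, since each window contains a full period. As $|\nabla\Psi|\le L$,
$$|Y_i-Y_{i-1}|\le C_1m^2(\Delta_i+\delta_i).$$
For $m\ge2C_1$, (13) gives $\mu_{i+1}-\mu_i\le\Delta_i/2$. This completes the induction. Hence $\mu_i<\mu^\star<\mu_{\max}$ throughout the epoch. ∎

From now on we work in the last epoch. Its index $m$ is fixed and is not assumed to be large. The bias is nondecreasing and has a limit $\mu_\infty\in\mathcal I$. Every stage ends, because readings are bounded below and each successful poll lowers the reading by $j^{-3}$. Let $M_j$ be the reading of the slot that precedes the failed poll of stage $j$.

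**Proposition 3.** *In the last epoch:*

*(i) $M_j$ has a finite limit $M_\infty$, and $\limsup_iY_i\le M_\infty$;*

*(ii) $q$ is bounded, $\tau\to\mu^\star$, and $\omega\to\omega^\star$;*

*(iii) $0\le\mu^\star-\mu\le Cj^{-7/2}$ from the midpoint of the rest of stage $j$ onward.*

*Proof.* (i) By (13),
$$Y_i-Y_{i-1}\le\theta_i:=m^3(\mu_{i+1}-\mu_i+\delta_i).\tag{15}$$
Let $\rho_j$ be the sum of the $\theta_i$ over the slot defining $M_j$, the failed poll of stage $j$, and the rest of stage $j+1$. The tolerances in this range sum to $O(j^{-3/2})$, and each window belongs to at most two such ranges. Since $\mu$ is monotone and bounded, $\sum_j\rho_j<\infty$.

The reading of a slot equals the reading of one of its windows. By (15), all readings in the failed poll and the following rest are therefore at most $M_j+\rho_j$. By the success test, the same bound holds for the slot preceding any poll of stage $j+1$. In particular $M_{j+1}\le M_j+\rho_j$, so $M_j$ converges.

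Finally, the sum of the $\theta_i$ over one poll of stage $j+1$ and its preceding slot tends to zero, because $\mu$ converges and $h_ja_j\to0$. Every window of such a poll thus has reading at most $M_j+o(1)$. This proves (i).

(ii) The readings are bounded, $\Psi$ is radially unbounded, windows have length at most $2m$, and $|\dot q|=v$. Hence $q$ is bounded.

Since $\tau\to\mu_\infty$, the limit set of $\omega$ is compact and invariant under (3) with $\tau=\mu_\infty$. Global asymptotic stability makes it the single point $\omega_{\mu_\infty}$, and then $\dot\omega\to0$. By (4), $e_1\cdot\omega_{\mu_\infty}=0$. Assumption 2 gives $\mu_\infty=\mu^\star$.

(iii) By the implicit function theorem, $\omega_\mu$ is smooth near $\mu^\star$, with derivative $\omega'=-A^{-1}B$ at $\mu^\star$. By (6) and Assumption 3,
$$v\,e_1\cdot\omega'=\omega^\star\cdot(\omega'\times c)=\omega^\star\cdot\zeta\ne0.\tag{16}$$
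Consider the rest of a late stage, during which $\tau=\mu$. Measure $\omega-\omega_\mu$ in the norm given by a quadratic Lyapunov function of $A$. It decays at a fixed exponential rate between updates of $\mu$, and the sum of its jumps is bounded because $\mu$ is monotone. Hence $\int|\omega-\omega_\mu|\,dt$ and $\int|\dot\omega|\,dt$ over the rest are bounded independently of $j$.

Integrating (4) now gives $|\int e_1\cdot\omega_\mu\,dt|\le C$. Since $\mu\le\mu^\star$, (16) implies $\int(\mu^\star-\mu)\,dt\le C$. The integrand is nonincreasing and the rest lasts at least $j^{7/2}$, which proves (iii). ∎

#### 4.2.2. Analysis of a Failed Poll

For the max-version we assume in addition that the field is radial. Then $\Psi(p)=\psi(|p-p^\star|^2)$ with $\psi'>0$ on $(0,\infty)$. Put $F^\star:=\Psi(p^\star)$ in the min-version and $F^\star:=\psi(\ell^2)$ in the max-version. We write $\operatorname{ext}$ for the minimum or the maximum, according to the version, and
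$$\mathcal C:=\{z\perp n:|z|=\ell\}.$$

**Proposition 4.** $M_\infty=F^\star$.

*Proof.* Call a stage $j$ *good* if $h_j$ is within $j^{-1/2}$ of $T/3+T\mathbb Z$. There are infinitely many good stages, since $h_j\to\infty$ and $h_{j+1}-h_j\le j^{-1/2}$. Consider the failed poll of a late good stage. Let it start at $t=0$, and write $h=h_j$ and $a=a_j$. Saturation is inactive. All estimates below are uniform in $j$.

*Step 1: the effect of the pulses.* We have $u=0$ on $[-2h,0]$. By Proposition 3(iii) and (14), $x=O(j^{-7/2})$ on $[-h,0]$ and $x=O(a)$ on $[0,78h]$. Thus $\dot x=Ax+aBu+O(j^{-7/2})$, and
$$x(t)=a\int_0^te^{(t-t')A}Bu(t')\,dt'+O(j^{-7/2}),\qquad 0\le t\le78h.\tag{17}$$

Let $G(t)$ be the rigid motion $z\mapsto P(t)+R(t)z$. Identify a pair $(\alpha,\xi)\in\mathbb R^3\times\mathbb R^3$ with the vector field $z\mapsto\alpha\times z+\xi$, and let $Q_t$ act on both entries of the pair. Rigid motions and such fields are represented by $4\times4$ matrices in the usual way. Define $E$ by $G(t)=G(0)E(t)Q_t$. By (5),
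$$\dot E=E\,\big(Q_tx,\ Q_t(x\times c)\big),\qquad p(t)=G(0)E(t)Q_t(s-c).$$
Since $\int|x|\,dt=O(ah)$ and $a^2h^2=O(j^{-3})$,
$$E(t)=I+\int_0^tQ_{t'}\big(x(t'),x(t')\times c\big)\,dt'+O(j^{-3}).$$
In particular $E=I+O(j^{-3})$ on $[-h,0]$.

If $t$ lies in the last slot of a pulse, then $u=0$ on $[t-2h,t]$. Insert (17) and exchange the order of integration. The inner integral can then be extended to infinity with an exponentially small error, which gives
$$E(t)=I+a\int_0^tu(t')Q_{t'}Z\,dt'+O(j^{-3}).\tag{18}$$
Here $Z=(\alpha,\zeta)$, with $\alpha=\int_0^\infty Q_te^{tA}B\,dt$.

Split $Z=Z_\parallel+Z_\perp$ by projecting both entries onto $\mathbb Rn$ and $n^\perp$. For $k=0,1,2$, define
$$Z_k=(\alpha_k,\zeta_k):=\int_{kT/3}^{(k+1)T/3}Q_tZ_\perp\,dt,\qquad S_k:=hZ_\parallel+Z_k .$$
Then $Z_0+Z_1+Z_2=0$. By Assumption 3, the $\zeta_k$ are nonzero vectors of $n^\perp$ at mutual angles $2\pi/3$.

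A primitive of $Q_tZ_\perp$ is $T$-periodic and Lipschitz. Since $j$ is good, the integral of $Q_tZ$ over slot $k$ of any pulse in the poll equals $S_k+O(j^{-1/2})$. Opposite pulses therefore cancel in (18) up to $O(j^{-5/2})$. On the slot where the reading of $(k,\sigma)$ is stored,
$$E=I+\sigma aS_k+O(j^{-5/2}).$$
The same formula holds on the last slot of the poll, for the selected pair.

In every slot, $Q_t(s-c)$ runs through all of $\mathcal C$. Put $f_j(z):=\Psi(G(0)z)$ and
$$F_j:=\operatorname*{ext}_{z\in\mathcal C}f_j(z),\qquad F_j(k,\sigma):=\operatorname*{ext}_{z\in\mathcal C}f_j\big(z+\sigma aS_k(z)\big).$$
Up to $O(j^{-5/2})$, $M_j$ equals $F_j$, the stored readings equal $F_j(k,\sigma)$, and the final reading equals the smallest of these six numbers. Failure of the poll thus implies
$$F_j(k,\sigma)\ge F_j-O(j^{-5/2})\quad\text{for all }k,\sigma.\tag{19}$$

*Step 2: from failure to a small gradient.* Let $z_j\in\mathcal C$ attain $F_j$, and let $g_j:=\nabla f_j(z_j)$. Suppose that, along a sequence of good stages,
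$$F_j(k,\sigma)\le F_j+\sigma a\,g_j\cdot S_k(z_j)+O(j^{-3})\quad\text{for all }k,\sigma.\tag{20}$$
Using (19) with both signs gives $g_j\cdot S_k(z_j)=O(j^{-1/2})$. Summing over $k$ and then subtracting, we obtain
$$g_j\cdot Z_\parallel(z_j)=O(j^{-1}),\qquad g_j\cdot Z_k(z_j)=O(j^{-1/2}).$$
Now $Z_\parallel(z)=(n\cdot\alpha)\,n\times z+(n\cdot\zeta)n$, and $g_j\perp n\times z_j$ because $z_j$ is extremal on $\mathcal C$. Since $n\cdot\zeta\ne0$, it follows that $g_j\cdot n\to0$. Each $\alpha_k\times z_j$ is parallel to $n$, so also $g_j\cdot\zeta_k\to0$. The $\zeta_k$ span $n^\perp$. Hence (20) implies $g_j\to0$.

*Step 3: the min-version.* Evaluating at $z_j$ and applying Taylor's formula gives (20). Hence the bounded points $G(0)z_j$ converge to the only critical point $p^\star$, and $M_\infty=F^\star$. This argument also covers the max-version when $\ell=0$, because $\mathcal C$ is then a point.

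*Step 4: the max-version with $\ell>0$.* Here $f_j(z)=\psi(|z-o_j|^2)$, where $o_j:=G(0)^{-1}p^\star$ is bounded. It suffices to show that $o_j\to0$ along good stages. Suppose instead that a subsequence converges to $o\ne0$.

If $n\cdot o\ne0$, then $n\cdot\nabla f_j$ has one sign on $\mathcal C$ and is bounded away from zero. For each $z\in\mathcal C$ there is $z'\in\mathcal C$ with
$$z+\sigma aS_k(z)=z'+\sigma ah(n\cdot\zeta)n+O(a).$$
One choice of $\sigma$ therefore gives $F_j(k,\sigma)\le F_j-c_0ah$ for some $c_0>0$ and all large $j$. This contradicts (19).

If $n\cdot o=0$, then $|n\times o_j|$ is bounded away from zero. On $\mathcal C$,
$$|z-o_j|^2=|z_j-o_j|^2-\frac{|n\times o_j|}{\ell}|z-z_j|^2,$$
and $|z_j-o_j|\ge\ell$. It follows that $f_j(z)\le F_j-c_0|z-z_j|^2$ for some $c_0>0$. By Taylor's formula,
$$f_j\big(z+\sigma aS_k(z)\big)\le F_j+\sigma a\,g_j\cdot S_k(z_j)-c_0|z-z_j|^2+Cah|z-z_j|+Ca^2h^2 .$$
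Maximizing over $z$ gives (20), so $g_j\to0$. This is impossible, since $|z_j-o_j|$ is bounded and at least $\ell$. ∎

#### 4.2.3. Global Convergence

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and apply the controller (12), (13). For every initial state, $\tau(t)\in\mathcal I$ for all $t$, the solution is bounded, $\tau\to\mu^\star$, and $\omega\to\omega^\star$. Moreover:*

*(i) In the min-version,*
$$\lim_{t\to\infty}\ \min_{t\le t'\le t+T}|p(t')-p^\star|=0,\qquad \limsup_{t\to\infty}|p(t)-p^\star|\le2\ell .$$
*In particular, $p(t)\to p^\star$ if the sensor lies on the turning axis.*

*(ii) In the max-version, if $\Phi$ is radially symmetric about $p^\star$, then $P(t)\to p^\star$ and $|p(t)-p^\star|\to\ell$.*

*Proof.* The first assertions follow from (12), Lemma 3, and Propositions 2 and 3. Let $F(t):=\operatorname{ext}_{z\in\mathcal C}\Psi(G(t)z)$. Since $x\to0$,
$$p(t+t')=G(t)Q_{t'}(s-c)+o(1),\qquad 0\le t'\le T+4m.\tag{21}$$
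The complete windows in this interval cover a full period. Hence $F(t)$ differs by $o(1)$ from one of their readings. Propositions 3(i) and 4 give $\limsup_{t\to\infty} F(t)\le F^\star$.

In the min-version, it follows that the distance from $p^\star$ to the circle $G(t)\mathcal C$ tends to zero. Together with (21), this proves (i). In the max-version, $F(t)\ge\psi(\ell^2+|P(t)-p^\star|^2)$. Hence $P\to p^\star$, and (ii) follows from $|p-P|=\ell$. ∎

**Remark 2.** The controller uses neither the turning period, nor the sensor position, nor the sign of $b$. Theorem 2 asserts convergence only. It gives no rate and no Lyapunov stability, and its vanishing tolerances require noise-free readings. Theorem 1 provides a uniform stability estimate, but for fewer vehicles and with a torque of order $1/\varepsilon$.

### 4.3. Necessity of the Geometric Conditions

The following limits hold even for a controller that knows the state, the vehicle, and the source.

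**Theorem 3.** *Let the vehicle be isotropic.*

*(i) If (7) fails, then for every $s$ there is an initial state from which all limits of $p(t)$ attainable with bounded torque lie on one plane or one sphere.*

*(ii) If (7) holds, then every locally integrable torque, from every initial state, gives*
$$\limsup_{t\to\infty}|p(t)-p^\star|\ge\ell .$$

*(iii) Under Assumption 1, a sensor position and a bounded-torque controller that give $p\to p^\star$ from every initial state exist if and only if (7) holds.*

*Proof.* (i) Let $\omega_0$ be the component of $\tau_0/d$ orthogonal to $b$, and take $\omega(0)=\omega_0$. Then $\omega(t)\in\omega_0+\mathbb Rb$ for all $t$.

Suppose that $p$ converges under a bounded torque. Then $\omega$ and $\ddot p$ are bounded, and Barbalat's lemma gives $\dot p\to0$. A limit point $\omega_\infty$ of $\omega$ thus satisfies $ve_1+\omega_\infty\times s=0$. Hence $\omega_\infty\ne0$ and $\omega_\infty\cdot e_1=0$.

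If $b\cdot e_1\ne0$, the failure of (7) means that $\omega_0=0$, and no such $\omega_\infty$ exists. Therefore $b\cdot e_1=0$, and then $\omega_0\cdot e_1=0$. There are two cases.

- If $\omega_0=0$, then $Rb$ is constant and orthogonal to $\dot p$. The sensor stays in a fixed plane.
- If $\omega_0\ne0$, then $\omega_0\times b=\lambda_0e_1$ with $\lambda_0\ne0$. The body point $-vb/\lambda_0$ has zero velocity under every torque. The sensor stays on a fixed sphere about that point.

(ii) Let $z:=R^\top(p^\star-q)$. Then $|p-p^\star|=|z-s|$ and $\dot z=-ve_1-\omega\times z$. We may assume that $z$ is bounded. Since $b\times(\omega-\omega^\star)$ decays exponentially under every torque,
$$\frac d{dt}\frac{|z|^2}2=-v\,e_1\cdot z,\qquad \frac d{dt}(b\cdot z)=-b\cdot(ve_1+\omega^\star\times z)+o(1).$$
Let $\bar z$ be a limit point of the time averages of $z$. Then $e_1\cdot\bar z=0$ and $b\cdot(ve_1+\omega^\star\times\bar z)=0$.

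Both $\bar z$ and $\omega^\star$ are orthogonal to $e_1$, so $ve_1+\omega^\star\times\bar z$ is parallel to $e_1$. It must vanish, because $b\cdot e_1\ne0$. Thus $\bar z\in\mathcal L$, and
$$\ell\le|\bar z-s|\le\limsup_{t\to\infty}|z-s| .$$

(iii) Necessity follows from (i) by translating the initial position. For sufficiency, take $\mathcal I$ with $\mu^\star$ in its interior and $s\in\mathcal L$ with $s\cdot\omega^\star\ne0$. Then apply Lemma 2 and Theorem 2. ∎

**Remark 3.** For isotropic vehicles that satisfy the hypotheses of Theorem 2, the max-version attains the bound of Theorem 3(ii) in radial fields. The min-version is within a factor of two of that bound in every field that satisfies Assumption 1.

## 5. Examples

We first consider a torpedo-shaped vehicle with a fixed rudder and a roll torque:
$$J=\operatorname{diag}(J_1,J_2,J_2),\quad D=\operatorname{diag}(d_1,d_2,d_2),\quad b=e_1,\quad \tau_0=(\tau_{01},0,\tau_{03}).$$

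**Proposition 5.** *Let $J_1,J_2,d_1,d_2,\tau_{03}>0$, and let $-\tau_{01}$ be interior to $\mathcal I$. Then Assumption 2 holds, and Assumption 3 holds if and only if $s_3\ne0$.*

*Proof.* With $w=\omega_2+\mathrm i\omega_3$, equation (3) reads
$$J_1\dot\omega_1=-d_1\omega_1+\tau_{01}+\tau,\qquad J_2\dot w=\big(-d_2+\mathrm i(J_1-J_2)\omega_1\big)w+\mathrm i\tau_{03}.$$
For constant $\tau$, the deviations from equilibrium satisfy $J_1\dot{\tilde\omega}_1=-d_1\tilde\omega_1$ and $J_2\frac d{dt}|\tilde w|\le-d_2|\tilde w|+C|\tilde\omega_1|$. The equilibrium is therefore globally exponentially stable. The roll rate vanishes only at $\mu^\star=-\tau_{01}$. There $\omega^\star=\nu e_3$ with $\nu=\tau_{03}/d_2$, and $c=(0,v/\nu,s_3)$.

The impulse response $x=e^{tA}B$ has $x_1=J_1^{-1}e^{-d_1t/J_1}$, $x_3=0$, and
$$J_2\dot x_2=-d_2x_2-(J_1-J_2)\nu x_1,\qquad x_2(0)=0.$$
Substituting $x\times c=(s_3x_2,\,-s_3x_1,\,vx_1/\nu)$ into (6) gives
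$$\zeta\cdot e_3=\frac v{\nu d_1},\qquad \zeta\cdot e_1+\mathrm i\,\zeta\cdot e_2=-\frac{s_3\,(J_1\nu+\mathrm id_2)}{(d_1-\mathrm i\nu J_1)(d_2-\mathrm i\nu J_2)} .$$
The first quantity is nonzero, and the second vanishes exactly when $s_3=0$. ∎

One controller thus serves all these vehicles, for any sensor outside the plane in which the vehicle center turns.

Theorem 2 also covers bodies without symmetry. Let $J_{\max}$, $J_{\min}$, and $D_{\min}$ denote extreme eigenvalues. An equilibrium of (3) exists by Brouwer's theorem, and it satisfies $|\omega_\mu|\le|\tau_0+\mu b|/D_{\min}$. For $\tilde\omega=\omega-\omega_\mu$,
$$\frac d{dt}\frac{\tilde\omega\cdot J\tilde\omega}2=-\tilde\omega\cdot D\tilde\omega+\omega_\mu\cdot(\tilde\omega\times J\tilde\omega)\le-\Big(D_{\min}-\frac{J_{\max}-J_{\min}}2|\omega_\mu|\Big)|\tilde\omega|^2 .$$
Every $\omega_\mu$ is therefore globally exponentially stable when
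$$(J_{\max}-J_{\min})\max_{\mu\in\mathcal I}|\tau_0+\mu b|<2D_{\min}^2 .$$
In this range $\omega_\mu$ depends smoothly on $\mu$ and on the parameters. The simple zero $\mu^\star$ and the obliqueness of $\zeta$ then persist under small perturbations of an isotropic vehicle that satisfies all hypotheses of Lemma 2. Hence Assumptions 2 and 3 hold on a nonempty open set of parameters $(v,J,D,\tau_0,b,s)$.

## 6. Conclusion

Under Assumptions 1–3, one bounded torque and one scalar measurement suffice to locate a source in three dimensions from every initial state. For isotropic vehicles, condition (7) is necessary and sufficient for some sensor position to allow exact convergence. A nondegenerate sensor position on the turning axis then also admits a smooth, semi-globally practically stabilizing feedback with one state. Both designs identify the bias torque through the helical drift that a wrong bias causes. Convergence rates, measurement noise, and the sensor positions excluded by Assumption 3 are not treated here.

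## References

[1] B. Wang, Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks, arXiv:2607.02458 (2026).

[2] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[3] C. Zhang, D. Arnold, N. Ghods, A. Siranosian, M. Krstić, Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity, Systems & Control Letters 56 (2007) 245–252.

[4] J. Cochran, M. Krstić, Nonholonomic source seeking with tuning of angular velocity, IEEE Transactions on Automatic Control 54 (2009) 717–731.

[5] C. T. Yilmaz, M. Diagne, M. Krstić, Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema, arXiv:2403.16294 (2024).

[6] X. Yang, F. Dong, B. Zhou, Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking, arXiv:2612.38540 (2026).

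[7] J. Cochran, A. Siranosian, N. Ghods, M. Krstić, 3-D source seeking for underactuated vehicles without position measurement, IEEE Transactions on Robotics 25 (2009) 117–129.

[8] J. Lin, S. Song, K. You, C. Wu, 3-D velocity regulation for nonholonomic source seeking without position measurement, arXiv:1504.06461 (2015).

[9] M. Abdelgalil, H. Taha, Recursive averaging with application to bio-inspired 3D source seeking, arXiv:2203.11928 (2022).

[10] M. Abdelgalil, A. Eldesoukey, H. Taha, Singularly perturbed averaging with application to bio-inspired 3D source seeking, arXiv:2203.16808 (2022).

[11] F. Bullo, Averaging and vibrational control of mechanical systems, SIAM Journal on Control and Optimization 41 (2002) 542–562.

[12] R. Suttner, M. Krstić, Source seeking with a torque-controlled unicycle, IEEE Control Systems Letters 7 (2023) 79–84.

[13] R. Suttner, M. Krstić, Nonholonomic source seeking in three dimensions using pitch and yaw torque inputs, Systems & Control Letters 178 (2023) 105584.

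[14] M. Guay, D. Dochain, A proportional-integral extremum-seeking controller design technique, Automatica 77 (2017) 61–67.

[15] T. G. Kolda, R. M. Lewis, V. Torczon, Optimization by direct search: New perspectives on some classical and modern methods, SIAM Review 45 (2003) 385–482.

[16] C. G. Mayhew, R. G. Sanfelice, A. R. Teel, Robust source-seeking hybrid controllers for nonholonomic vehicles, Proceedings of the American Control Conference, 2008.

[17] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, Systems & Control Letters 6 (1985) 87–91.

[18] I. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen, Nonuniform small-gain theorems for systems with unstable invariant sets, SIAM Journal on Control and Optimization 47 (2008) 849–882.

[19] L. Moreau, D. Aeyels, Practical stability and stabilization, IEEE Transactions on Automatic Control 45 (2000) 1554–1558.

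[20] J. A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.
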